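# On the trade-off between regret and recovery for gradient descent with second order dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that runs continuously should have small regret on arbitrary data, and it should recover quickly when the optimal point moves. We determine how these goals trade off for smooth convex costs with gradients bounded by $G$. At average regret $\rho$, gradient descent with a constant learning rate recovers from an error of size $D$ at a total excess cost of $G^2D^2/(4\rho)$. We show that no preset momentum schedule improves on this. In two or more dimensions, no rule for adapting the learning rate to the data improves on it either, even in the leading constant as $\rho\to0$.

Combining the two ideas gives an exponential improvement. We give a feedback law for the high-order tuner that satisfies the stability conditions of Gibson et al. (2025) and recovers at cost $O(\ln(1/\rho))$. For $L$-smooth costs and $D\le G/(3L)$, the cost is at most $GD(\ln(GD/\rho)+11)$ for small $\rho$. No algorithm has a smaller leading term.

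## 1 Introduction

A learning algorithm left running inside a real-time system meets two kinds of data. Often no single parameter fits the incoming data, and the algorithm should avoid chasing them. At other times the system has changed, a new parameter fits, and the algorithm should find it quickly. Online learning measures the first ability by regret. Adaptive control addresses the second through stability, since a bound for arbitrary initial conditions can be applied again after every change.

For Gradient Descent (GD) these goals pull the learning rate in opposite directions (Widrow et al., 1976). One common remedy is to adjust the learning rate using the data. Another is to add a state, as in momentum methods and the **High-order Tuner (HT)** of adaptive control (Morse, 1992; Gaudio et al., 2021; Moreu & Annaswamy, 2022).

Gibson et al. (2025) proved that the HT is stable when both the costs and the hyper-parameters vary in time. Two observations in that paper prompt this one. Their Figure 3 shows Adam and Adagrad recovering more slowly after each change of the optimal point, which they expect of any method designed by regret analysis. Their Section 6 argues that general time varying costs leave no room for acceleration. This leaves it unclear whether the second state has any worst-case benefit. We therefore ask: ***at a given level of regret, can the HT recover faster than every form of GD?***

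It can, provided its hyper-parameters are chosen by feedback. The table gives the least possible recovery cost at average regret $\rho$, up to a factor $1+o(1)$ as $\rho\to0$. It assumes dimension at least two and $D\le G/(3L)$.

| | Preset hyper-parameters | Feedback |
|---|---|---|
| First order (GD) | $G^2D^2/(4\rho)$ | $G^2D^2/(4\rho)$ |
| Second order (HT) | $G^2D^2/(4\rho)$ | $GD\ln(1/\rho)$ |

The last entry is also optimal among all algorithms. On bounded domains, recovery costs that are logarithmic or polylogarithmic already follow from adaptive regret bounds for ensembles of learners (Zhang et al., 2019). Our contributions are the lower bounds, the sharp constants, and the fact that one stable HT attains the optimum without projection.

Section 2 states the problem and the update rule, and Section 3 proves the main results. Section 4 discusses the literature. Section 5 treats methods with $O(\sqrt T)$ regret, and Section 6 concludes.

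## 2 Problem Statement and Update Rule

At each time $t=0,1,\dots$, a *method* chooses $x_t\in\mathbb R^N$ as a deterministic function of the earlier costs $f_0,\dots,f_{t-1}$. We translate coordinates so that $x_0=0$ and write $g_t=\nabla f_t(x_t)$. Norms are Euclidean.

**Assumption 1.** Each $f_t:\mathbb R^N\to\mathbb R$ is convex and $L$-smooth, and $\|\nabla f_t\|\le G$ everywhere.

**Definition 1 (average regret).** Let $\mathrm{Regret}_T(u)=\sum_{t<T}[f_t(x_t)-f_t(u)]$, and let $R_T(u)$ be its supremum over all cost sequences. The average regret of a method is $\sup_u\limsup_{T\to\infty}R_T(u)/T$.

**Definition 2 (recovery cost).** An interval of times $I$ is *quiet* if one point $x^*$ minimizes $f_t$ for every $t\in I$. On such an interval put $\ell_t=f_t(x_t)-f_t(x^*)$. The recovery cost $K(D)$ is the supremum of $\sum_{t\in I}\ell_t$ over all cost sequences and all quiet intervals whose first time $s$ satisfies $\|x_s-x^*\|\le D$.

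The costs before time $s$ are arbitrary. GD with a constant learning rate $\eta\le1/L$ has average regret at most $\rho=\eta G^2/2$, and

$$
K(D)\le\frac{D^2}{2\eta}=\frac{G^2D^2}{4\rho} \tag{1}
$$

by Lemma A.2. This is our baseline.

The HT, started from $y_0=z_0=0$, is

$$
x_t=\beta_tz_t+(1-\beta_t)y_t,\qquad y_{t+1}=x_t-\alpha_tg_t,\qquad z_{t+1}=z_t-\eta_tg_t, \tag{2}
$$

with $\alpha_t,\eta_t\ge0$ and $\beta_t\in[0,1]$. Our feedback law has two design parameters, $H\ge G$ and $0<\eta\le1/(6L)$. It starts from $c_0=\eta$, $\beta_0=0$ and sets

$$
\begin{aligned}
\eta_t&=\eta,\qquad \alpha_t=\eta+c_t,\\
\beta_{t+1}&=\frac{\|g_t\|^2}{H^2+\|y_{t+1}-z_{t+1}\|^2/c_t^2},\\
c_{t+1}&=\max\left\{\eta,\ (1-\beta_{t+1})c_t,\ \min\left\{\frac{\|x_{t+1}-z_{t+1}\|}{H},\frac1{3L}\right\}\right\}.
\end{aligned} \tag{3}
$$

Thus $z_t$ learns slowly. The extra gain $c_t$ grows when consistent gradients carry $x_t$ away from $z_t$. Each gradient also causes a leak, which reduces the gain and pulls $x_t$ back toward $z_t$.

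**Remark 1.** Assumption 1 covers logistic and Huber regression with bounded regressors, as well as the costs simulated by Gibson et al. (2025). Our lower bounds use the regret guarantee only for the comparator $u=x_0=0$.

## 3 Regret and recovery for time varying functions

We begin with preset schedules, where the argument is shortest. We then treat first order feedback, the tuner (3), and arbitrary methods.

All three lower bounds use the same quiet interval. Define the Huber function

$$
h_\delta(w)=\begin{cases}Lw^2/2,&|w|\le\delta/L,\\ \delta|w|-\delta^2/(2L),&\text{otherwise.}\end{cases}
$$

Given a starting time $s$, a unit vector $v$, and $0<\delta\le\min\{G,LD\}$, we repeatedly present the cost

$$
F(x)=h_\delta\big(D-\langle v,x-x_s\rangle\big). \tag{4}
$$

It satisfies Assumption 1, is $\delta$-Lipschitz, and attains its minimum value $0$ at $x_s+Dv$. For every $x$,

$$
F(x)\ge\delta\Big(D-\frac{\delta}{2L}-\langle v,x-x_s\rangle\Big). \tag{5}
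$$

### 3.1 Warm-up for preset schedules

Call a method *preset* if $x_t=-\sum_{j<t}w_{t,j}g_j$ with weights $w_{t,j}\ge0$ fixed in advance. This includes (2) under any preset schedule, and in particular Nesterov's method.

**Proposition 1.** *A preset method with average regret at most $\rho>0$ has $K(D)\ge G^2D^2/(4\rho)$.*

*Proof.* Put $\bar\eta=2\rho/G^2$. We first show that for each lag $i\ge1$,

$$
\limsup_{T\to\infty}\frac1T\sum_{t=i}^{T-1}w_{t,t-i}\le\bar\eta. \tag{6}
$$

Take linear costs $f_t(x)=G\chi_t\langle v,x\rangle$ with $\chi_t=\pm1$. Then

$$
\mathrm{Regret}_T(0)=-G^2\sum_{j<t<T}w_{t,j}\chi_t\chi_j.
$$

Split time into blocks of length $i$, numbered from zero. Use independent uniform signs on even blocks, and set $\chi_t=-\chi_{t-i}$ on odd blocks. The expected regret is $G^2\sum w_{t,t-i}$, summed over $t<T$ in odd blocks. Now exchange the roles of odd and even blocks, leaving block zero independent. Adding the two expectations gives $G^2\sum_{t=i}^{T-1}w_{t,t-i}\le2R_T(0)$, which proves (6).

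Next present zero costs before time $s$, and (4) from then on. Since $x_s=0$, $-\langle v,g_t\rangle\le\delta$, and the weights are nonnegative, (5) gives

$$
K(D)\ge\delta\sum_{k=0}^{n}\Big(D_1-\delta\sum_{i=1}^kw_{s+k,s+k-i}\Big),\qquad D_1=D-\frac{\delta}{2L}.
$$

Take $n=\lfloor D_1/(\bar\eta\delta)\rfloor$, average over $s<T$, and let $T\to\infty$. By (6) and Lemma A.3,

$$
K(D)\ge\delta\sum_{k=0}^n(D_1-\bar\eta\delta k)\ge\frac{D_1^2}{2\bar\eta}.
$$

Letting $\delta\to0$ completes the proof. ∎

### 3.2 First order dynamics with arbitrary feedback

Call a method *first order* if $x_{t+1}=x_t-\eta_tg_t$, where the scalar $\eta_t$ may be any real function of $f_0,\dots,f_t$. Such a method can run any change detector and raise its learning rate at will.

To handle feedback, we find a history after which the method has no regret to spare.

**Lemma 1.** *Suppose a method has average regret less than $\rho$. Then there is a finite history $f_0,\dots,f_{s-1}$ such that every continuation of length $n\ge1$ adds less than $\rho n$ to the regret against $0$.*

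*Proof.* Consider histories with $\mathrm{Regret}_s(0)\ge\rho s$. The empty history qualifies. Their lengths are bounded, because $R_s(0)<\rho s$ for all large $s$. Choose a longest one. Every continuation then has $\mathrm{Regret}_{s+n}(0)<\rho(s+n)$, and the claim follows by subtraction. ∎

**Theorem 1.** *Let $N\ge2$ and suppose $\tau:=(\rho/(LD^2))^{1/3}\le\min\{1/3,\,G/(LD)\}$. Every first order method with average regret less than $\rho$ has*

$$
K(D)\ge(1-3\tau)^2\,\frac{G^2D^2}{4\rho}.
$$

*Proof.* We show that a first order method can be made to pay heavily for being far from the origin. This limits how quickly it can afford to leave. Put

$$
\delta=\tau LD,\qquad \varepsilon=\frac{2\rho}{G},\qquad \nu=\frac{2\rho\delta}{G^2}.
$$

Suppose $\|x_t\|\ge\varepsilon$. Since $N\ge2$, there is a unit vector $a$ with $\langle a,x_t\rangle=\varepsilon$. Present the cost

$$
f_t(x)=h_G\big(\langle a,x\rangle+G/L\big). \tag{7}
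$$

Then $f_t(x_t)-f_t(0)=G\varepsilon=2\rho$ and $g_t=Ga$. Whatever learning rate is chosen, $x_{t+1}$ lies on the line $x_t+\mathbb Ra$, so

$$
\|x_{t+1}\|^2\ge\|x_t\|^2-\varepsilon^2.
$$

From any point of norm at least $r$, we can therefore present $\lfloor r^2/\varepsilon^2\rfloor$ consecutive costs of the form (7), each adding $2\rho$ to the regret.

Now take the history from Lemma 1, choose $v\perp x_s$, and present (4) repeatedly. Write

$$
p_k=\langle v,x_{s+k}\rangle,\qquad r_k=\min\{\|x_{s+k}\|,D\}.
$$

Since $\nabla F(0)=-\delta v$, convexity gives $F(x_{s+j})-F(0)\ge-\delta p_j$.

For $k\ge1$, consider the continuation made of $k$ copies of $F$ followed by $m=\lfloor r_k^2/\varepsilon^2\rfloor$ costs of the form (7). Lemma 1 gives

$$
2\rho m-\delta\sum_{j<k}p_j<\rho(k+m).
$$

Using $r_k^2<\varepsilon^2(m+1)$ and $\varepsilon^2\delta/\rho=2\nu$, we obtain

$$
r_k^2<\varepsilon^2(k+1)+2\nu\sum_{j<k}p_j. \tag{8}
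$$

Let $D_1=(1-3\tau)D$. We claim that

$$
p_k\le2\tau D+\nu k\qquad\text{for }0\le k\le D_1/\nu. \tag{9}
$$

This holds at $k=0$, since $p_0=0$. In the stated range, $\varepsilon^2k\le2\rho D/\delta=2\tau^2D^2$. Also $\varepsilon\le2\rho/\delta=2\tau^2D\le\tau D$. Hence (8) and the induction hypothesis give

$$
r_k^2<3\tau^2D^2+4\tau D\nu k+\nu^2k^2\le(2\tau D+\nu k)^2\le D^2.
$$

It follows that $r_k=\|x_{s+k}\|\ge p_k$, which proves (9).

Finally, (5) and (9) give $F(x_{s+k})\ge\delta(D_1-\nu k)$. By Lemma A.3,

$$
K(D)\ge\frac{\delta D_1^2}{2\nu}=\frac{G^2D_1^2}{4\rho}.\qquad∎
$$

**Remark 2.** Theorem 1 also holds for any method that never increases its distance to any minimizer of the current cost. The minimizers of (7) form a hyperplane orthogonal to $a$. The difference $\|x_{t+1}-x^*\|^2-\|x_t-x^*\|^2$ is affine in $x^*$, so it can be nonpositive on that hyperplane only if the step is parallel to $a$. This was our only use of first order dynamics. Requiring $\|x_t-x^*\|^2$ to be a global Lyapunov function therefore already forces the trade-off (1), to leading order.

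### 3.3 Second order dynamics with feedback

The HT escapes the argument above because $\beta_t$ lets it return toward $z_t$ without following a gradient. We write $\ln^+w=\max\{\ln w,0\}$.

**Theorem 2.** *Under Assumption 1, the HT (2)–(3) has the following properties.*

**(a) Regret.** *For every $u$ and $T$,*

$$
\mathrm{Regret}_T(u)\le\frac{\|u\|^2}{2\eta}+\eta\sum_{t<T}\|g_t\|^2.
$$

*In particular, its average regret is at most $\eta G^2$.*

**(b) Stability.** *Let $\xi_0=1$ and $\xi_{t+1}=\eta/c_t\in[3L\eta,1]$. On every quiet interval,*

$$
W_t=\|z_t-x^*\|^2+\xi_t\|y_t-z_t\|^2
$$

*satisfies $W_{t+1}\le W_t-2\eta\ell_t$. On an infinite quiet interval the states are therefore bounded and $\ell_t\to0$.*

**(c) Recovery.** *Suppose a quiet interval $I$ starts at time $s$ with $r:=\|x_s-x^*\|\le H/(3L)$. Then $\|x_t-x^*\|$ is nonincreasing on $I$, and*

$$
\sum_{t\in I}\ell_t\le Hr\Big(\ln^+\frac{r}{\eta H}+11\Big). \tag{10}
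$$

*Proof.* Measure distances in units of $H/(3L)$ and gradients in units of $H$. We may then assume $H=1$ and $L=1/3$. In these units,

$$
\|g_t\|\le1,\qquad \eta\le\tfrac12,\qquad \eta\le c_t\le1,\qquad \alpha_t\le\min\{\tfrac32,2c_t\}.
$$

Let $\theta_t=(x_t-z_t)/c_t$. Within one step we drop the subscript $t$ and use a prime for time $t+1$. We also write $\beta=\beta_{t+1}$, $\bar\beta=1-\beta$, $\theta^+=\theta-g$, and $\sigma=\|\theta^+\|$. The update gives

$$
y'-z'=c\theta^+,\qquad \beta=\frac{\|g\|^2}{1+\sigma^2},\qquad x'-z'=\bar\beta c\,\theta^+,\qquad c'\ge\bar\beta c. \tag{11}
$$

*Part (a).* Define

$$
P(d,c)=\frac{\|d\|^2}{2c}+\frac c2,\qquad P(0,0)=0,\qquad P_t=P(x_t-z_t,c_t).
$$

The choice of $\beta$ gives the identity

$$
P(x'-z',\bar\beta c)=\frac c2\big(1+\sigma^2-\|g\|^2\big)=P_t-\langle g,x-z\rangle.
$$

It remains to raise the second argument from $\bar\beta c$ to $c'$. The function $P(d,\cdot)$ is nonincreasing on $(0,\|d\|]$ and has slope at most $1/2$ everywhere. So only the floor $\eta$ in (3) can increase it, and the increase is at most

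$$
\tfrac12(\eta-\bar\beta c)_+\le\tfrac12\beta\eta\le\tfrac12\eta\|g\|^2.
$$

Summing over time and using $P_T\ge\eta/2=P_0$, we get

$$
\sum_{t<T}\langle g_t,x_t-z_t\rangle\le\frac\eta2\sum_{t<T}\|g_t\|^2.
$$

Add the bound on $\sum_{t<T}\langle g_t,z_t-u\rangle$ from Lemma A.2. Convexity then gives (a).

*Part (b).* For $t\ge1$ we have $c_t\ge(1-\beta_t)^2c_{t-1}$. Hence $(\eta/c_t)\|x_t-z_t\|^2\le\xi_t\|y_t-z_t\|^2$, and this is also true at $t=0$. Expanding the squares,

$$
\begin{aligned}
W_{t+1}&=\|z-\eta g-x^*\|^2+\frac\eta c\|x-z-cg\|^2\\
&\le W_t-2\eta\langle g,x-x^*\rangle+\eta\alpha\|g\|^2.
\end{aligned}
$$

Since $\alpha\le1/L$, Lemma A.1 gives (b).

*Part (c).* Write $e=x-x^*$, and note that $r\le1$ in our units. Lemma A.1 reads

$$
\tfrac32\|g\|^2\le\ell\le\langle g,e\rangle-\tfrac32\|g\|^2. \tag{12}
$$

We first show that the error does not increase. If $\|e\|\le1$, then (12) and $\alpha\le3/2$ give

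$$
\|y'-x^*\|^2\le\|e\|^2-2\alpha\ell-\tfrac32\alpha\|g\|^2\le1.
$$

By (11), the leak moves the iterate a distance

$$
m:=\|x'-y'\|=\frac{c\|g\|^2\sigma}{1+\sigma^2}\le\tfrac12c\|g\|^2\le1.
$$

It adds at most $m(2+m)\le\frac32c\|g\|^2$ to the squared error. Therefore $\|e'\|^2\le\|e\|^2-2\alpha\ell$. By induction, $\|e_t\|\le r$ and $\|g_t\|\le r/3$ throughout $I$. Summing and using (12),

$$
\sum_{t\in I}c_t\ell_t\le\frac{r^2}2,\qquad \sum_{t\in I}c_t\|g_t\|^2\le\frac{r^2}3. \tag{13}
$$

This settles the case $r=0$. We may now assume that $r>0$ and that $I$ is finite. Let $t_1$ be the first time in $I$ with $c_{t_1}\ge r$, or the first time after $I$ if there is none.

Since $c'\ge c-c\|g\|^2$, (13) shows that $c_t\ge r-r^2/3\ge2r/3$ for all $t\in I$ with $t\ge t_1$. Thus

$$
\sum_{t\in I,\ t\ge t_1}\ell_t\le\tfrac34r. \tag{14}
$$

It remains to treat $s\le t<t_1$, where we show that excess cost forces $\ln c_t$ to grow. At these times $c<1$, so (3) implies $\|\theta\|\le1$. Consequently $\sigma\le1+\|g\|\le4/3$ and $\beta\le1/9$. Define

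$$
\Lambda(\theta,e,c)=-\langle\theta,e\rangle+\tfrac12(c+\eta)\|\theta\|^2,\qquad \Lambda_t=\Lambda(\theta_t,e_t,c_t).
$$

We follow $\Lambda$ through the three parts of an update.

1. The gradient step sends $(\theta,e,c)$ to $(\theta^+,e-\alpha g,c)$. It changes $\Lambda$ by exactly $\langle g,e\rangle-\frac\alpha2\|g\|^2$.

2. The leak sends this triple to $(\theta^+,e',\bar\beta c)$, where $e'=e-\alpha g-\beta c\theta^+$. It increases $\Lambda$ by $\frac12\beta c\sigma^2\ge0$.

3. Raising the gain sends it to $(\theta^+/q,e',c')$, where $q=c'/(\bar\beta c)\ge1$. Since $\bar\beta c\le c'$ and $\eta\le c'$, this decreases $\Lambda$ by at most

$$
\Big(1-\frac1q\Big)\Big[r\sigma+\sigma^2\Big(\frac{\bar\beta c}2+\eta\Big)\Big]\le r\sigma\Big(1-\frac1q\Big)+3(c'-\bar\beta c).
$$

Maximizing over $q\ge1$ shows that $\sigma(1-1/q)-\ln q\le\frac12(\sigma-1)_+^2$. Also,

$$
\ln q=\ln\frac{c'}c-\ln\bar\beta\le\ln\frac{c'}c+\frac{\|g\|^2}{1+\sigma^2-\|g\|^2}.
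$$

If $\sigma\le1$, the last fraction is at most $\frac98\|g\|^2$. If $\sigma>1$, it is at most $\frac9{17}\|g\|^2$, and $(\sigma-1)^2\le\|g\|^2$. In both cases,

$$
\sigma\Big(1-\frac1q\Big)\le\ln\frac{c'}c+\tfrac32\|g\|^2.
$$

Combine the three parts with (12), using $r\le1$, $\alpha\le2c$, and $\beta\le\|g\|^2$. The result is

$$
\ell_t\le\Lambda_{t+1}-\Lambda_t+r\ln\frac{c_{t+1}}{c_t}+3(c_{t+1}-c_t)+4c_t\|g_t\|^2. \tag{15}
$$

If $t_1>s$, then $\eta\le c_s<r$, $c_{t_1}\le4r/3$, and $\|\theta_{t_1}\|\le4/3$. These give $\Lambda_s\ge-r$ and $\Lambda_{t_1}\le\frac{92}{27}r$. Summing (15), and using (13) and (14), we find

$$
\sum_{t\in I}\ell_t\le r\ln\frac r\eta+r\Big(\frac{92}{27}+1+\ln\frac43+4+\frac43+\frac34\Big)\le r\Big(\ln\frac r\eta+11\Big).
$$

If $t_1=s$, then (14) alone suffices. Restoring the units gives (10). ∎

**Corollary 2.1.** *Let $0<\rho\le G^2/(6L)$. With $H=\max\{G,3LD\}$ and $\eta=\rho/G^2$, the HT has average regret at most $\rho$ and*

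$$
K(D)\le\max\{GD,\,3LD^2\}\Big(\ln^+\frac{GD}\rho+11\Big).
$$

**Remark 3.** The bound (10) depends on the past only through the current error $r$. In particular, $z_s$ may be far from both $x_s$ and $x^*$. If $\beta_{t+1}$ is clipped at $1$, the proofs of (b) and (c) hold without any bound on the gradients.

For a sense of scale, take $N\ge2$, $G=3LD$, and $\rho=10^{-6}GD$. Every preset or first order method then has recovery cost above $2\times10^5\,GD$. The HT has recovery cost below $25\,GD$.

### 3.4 Arbitrary methods

We close by showing that additional states cannot improve the leading term.

**Theorem 3.** *In any dimension, a method with average regret less than $\rho$ satisfies*

$$
K(D)\ge GD\Big(1-\frac\delta{2LD}\Big)\ln\frac{\delta D}\rho-3GD
$$

*for every $0<\delta\le\min\{G,LD\}$. Consequently $K(D)\ge(1-o(1))\,GD\ln(1/\rho)$ as $\rho\to0$ with $G,L,D$ fixed.*

*Proof.* We may assume $\delta D>\rho$, since otherwise the bound is negative. Take the history from Lemma 1, choose $v$ with $\langle v,x_s\rangle\ge0$, and present (4) repeatedly.

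After any $k\ge0$ copies of $F$, we could present a linear cost that adds $G\|x_{s+k}\|$ to the regret. Since $F$ is $\delta$-Lipschitz, Lemma 1 gives

$$
G\|x_{s+k}\|-\delta\sum_{j<k}\|x_{s+j}\|<\rho(k+1).
$$

Put $u_k=\|x_{s+k}\|+\rho/\delta$ and $\lambda=1+\delta/G\le2$. Then

$$
u_k<\frac\rho\delta\lambda+(\lambda-1)\sum_{j<k}u_j,
$$

and induction yields $u_k\le(\rho/\delta)\lambda^{k+1}$.

Let $n=\lfloor(G/\delta)\ln(\delta D/\rho)\rfloor$. Then $\lambda^n\le\delta D/\rho$, so $\sum_{k<n}u_k\le2GD/\delta$. By (5),

$$
K(D)\ge n\delta\Big(D-\frac\delta{2L}\Big)-2GD.
$$

The first claim follows from $n\delta\ge G\ln(\delta D/\rho)-G$. For the second, divide by $\ln(1/\rho)$, let $\rho\to0$, and then let $\delta\to0$. ∎

The single choice $H=G$ therefore attains the optimal leading constant for all $D\le G/(3L)$ at once. For larger $D$, our bounds agree in their logarithmic dependence on $\rho$ but differ by a factor $3LD/G$.

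## 4 Connections to existing literature

### 4.1 High-order tuner

The function $W_t$ in Theorem 2(b) is the Lyapunov candidate of Gibson et al. (2025, Theorem 1). Our hyper-parameters meet their conditions with $N_t=L$ and $\lambda_t=0$, and the choice $\xi_{t+1}=\eta/c_t$ cancels their cross term. Part (b) is thus an instance of their theorem, reproved here for completeness. Their allowance for time varying hyper-parameters is essential, since Proposition 1 rules out any gain from constant ones in (2).

The leak in (3) resembles the error-dependent leakage of Narendra & Annaswamy (1987). Here it pulls toward a second learner and also acts on the gain.

### 4.2 Adaptive learning rates and filters

Equation (1) is a worst-case counterpart of the trade-off between misadjustment and tracking speed for the LMS filter (Widrow et al., 1976). Inequality (6) is a time-averaged analogue of Carathéodory's coefficient bound for positive real functions. Sahu et al. (2026) study limitations of momentum under stochastic drift.

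Theorem 1 covers scalar learning rate rules such as those of Kesten (1958), Kwong & Johnston (1992), and Ivgi et al. (2023). It is a worst-case statement and does not exclude their benefits under stochastic models. Making the gain proportional to the distance travelled, as in (3), follows Ivgi et al. (2023). Combining a fast and a slow learner is established practice in adaptive filtering (Arenas-García et al., 2006).

### 4.3 Online learning

Adaptive regret methods control performance on every interval (Hazan & Seshadhri, 2009; Daniely et al., 2015). The closest upper bounds are those of Zhang et al. (2019) for smooth costs, which use a bounded domain and a growing collection of learners. Kapralov & Panigrahy (2011) and Jacobsen & Cutkosky (2022) obtain related tracking guarantees together with very small regret against a fixed baseline. These works also cover intervals that are not quiet. Our guarantee is narrower, and in return it has the optimal constant and depends only on the current error.

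Several proof ideas come from this literature. Adding a learner with small regret against zero to a base learner is due to Cutkosky (2019). Paying for a larger learning rate out of earlier winnings appears in Streeter & McMahan (2012), and Theorem 3 uses the same accounting in reverse. The costs (7) are a tilted version of the orthogonal adversary of Abernethy et al. (2008).

The closest separation we know is that of Even-Dar et al. (2008) for prediction with experts. They prove a product trade-off between two regrets for algorithms that depend only on differences of cumulative gains, and they overcome it with restarts and increasing learning rates. Theorem 1 permits arbitrary dependence on the history and restricts only the direction of each step. Aggarwal (2026, Theorem V.3) derives an interval regret lower bound from a full-horizon guarantee by testing between noisy gradient oracles. Our lower bounds use exact feedback and intervals with a common minimizer.

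## 5 Must a method with small regret slow down over time?

It must. A method with sublinear worst-case regret has average regret zero, so Theorem 3 gives $K(D)=\infty$. This confirms the expectation of Gibson et al. (2025) in the worst case. The size of the slowdown, however, depends on the dynamics. Let $K_T(D)$ be the recovery cost over intervals contained in $[0,T)$.

**Corollary 3.1.** *Fix $G$, $L$, $D\le G/(3L)$, and $A\ge1$. Consider methods, possibly depending on $T$, with $R_T(0)\le AGD\sqrt T$. As $T\to\infty$:*

1. *Every such method has $K_T(D)\ge(\frac12-o(1))\,GD\ln T$.*
2. *If $N\ge2$, every such first order method has $K_T(D)\ge(1-o(1))\,GD\sqrt T/(8A)$.*

*For $T\ge4$, the HT with $H=G$ and $\eta=D/(G\sqrt T)$ has $R_T(u)\le\frac32GD\sqrt T$ for all $\|u\|\le D$, and $K(D)\le GD(\frac12\ln T+11)$.*

*Proof.* The last statement is Theorem 2. For the lower bounds, put $\rho=2AGD/\sqrt T$. Appending zero costs shows that $R_t(0)\le R_T(0)$ for $t\le T$. Among histories of length at most $T$, a longest one with $\mathrm{Regret}_s(0)\ge\rho s$ therefore has $s\le T/2$. The conclusion of Lemma 1 holds for its continuations of length at most $T/2$.

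For fixed $\delta$, the proof of Theorem 3 uses continuations of length $O(\ln T)$. The proof of Theorem 1 uses lengths at most

$$
\frac D\nu+\frac{D^2}{\varepsilon^2}=O(T^{2/3})+\frac{T}{16A^2}.
$$

Both proofs thus apply for large $T$, and substituting $\rho$ gives the claims. ∎

## 6 Conclusions

Second order dynamics have a worst-case advantage for time varying costs that does not rely on acceleration. With feedback, the second state lets a tuner try a large learning rate and retreat if the data turn against it. This reduces the recovery cost from order $1/\rho$ to order $\ln(1/\rho)$, while keeping the existing Lyapunov certificate.

Two questions remain open. We have not determined the sharp constant for $D>G/(3L)$. Our $O(\sqrt T)$ regret bound also uses the horizon to choose $\eta$, and we do not know whether the unprojected dynamics (2) can achieve the same guarantees without it.

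## A Technical Lemmas

The following facts are standard.

**Lemma A.1.** *Let $f$ be convex and $L$-smooth with minimizer $x^*$, and let $g=\nabla f(x)$. Then*

$$
\frac{\|g\|^2}{2L}\le f(x)-f(x^*)\le\langle g,x-x^*\rangle-\frac{\|g\|^2}{2L}.
$$

*Proof.* Lemma 3.5 of Bubeck (2015) states that

$$
f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2L}.
$$

Apply it to the pairs $(x^*,x)$ and $(x,x^*)$. ∎

**Lemma A.2.** *If $z_{t+1}=z_t-\eta g_t$ for arbitrary vectors $g_t$, then for every $u$,*

$$
\sum_{t=s}^{T-1}\langle g_t,z_t-u\rangle\le\frac{\|z_s-u\|^2}{2\eta}+\frac\eta2\sum_{t=s}^{T-1}\|g_t\|^2.
$$

*Consequently, GD with $\eta\le1/L$ has average regret at most $\eta G^2/2$ and $K(D)\le D^2/(2\eta)$.*

*Proof.* Expand $\|z_{t+1}-u\|^2$ and sum over $t$. The regret bound follows by convexity. For recovery, take $u=x^*$ and apply Lemma A.1. ∎

**Lemma A.3.** *For $B\ge0$ and $\nu>0$, $\ \sum_{k=0}^{\lfloor B/\nu\rfloor}(B-\nu k)\ge B^2/(2\nu)$.*

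*Proof.* The sum is a left Riemann sum for the nonincreasing function $w\mapsto(B-\nu w)_+$ on $[0,\infty)$, whose integral is $B^2/(2\nu)$. ∎
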